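\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Polynomial state-action control barrier functions: The exact input degree needed to certify every contractive safe set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state-action control barrier function (SACBF) decides which inputs a safety filter may apply. He et al. proposed SACBFs that are quadratic in the input, with coefficients that depend continuously on the state. We determine how far this degree must be raised before no part of a contractive safe set has to be given up. The setting is a continuous discrete-time system with $n$ states, $m$ inputs, a compact state constraint set, and a full-dimensional input polytope. We find the worst-case degree exactly for all $n,m\geq1$. It is $2n+2$ for a single input and is asymptotic to $2(m!\,n)^{1/m}$ for fixed $m$. It is even except for $(n,m)=(15,5)$ and $(31,3)$, where it equals 5 and 9. This degree suffices however small the contraction margin is, and the certificate tolerates a positive, system-dependent learning error, although the filter is in general non-convex. One degree less fails for a piecewise affine system with box constraints in which every state can be steered to the origin in one step. The main step is to find the least degree in which nonnegative polynomials on a polytope can have a generic finite set of given size as their zero set.
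\end{abstract}

\section{Introduction}
A safety filter corrects the input of a learned controller so that constraints hold at all future times \cite{wabersich}. In discrete time, a filter built from a control barrier function (CBF) $B$ constrains the composition of $B$ with the dynamics $f$ \cite{agrawal}. The dependence of this constraint on the input is then as complicated as $B$ and $f$ themselves.

He, Shi, van den Boom, and De Schutter \cite{he1} introduced state-action CBFs (SACBFs) so that this dependence can be chosen by the designer. Their certificate is a convex quadratic in the input, and neural networks compute its coefficients from the state. They prove safety when it approximates $B\circ f$ uniformly to within half the contraction margin of $B$. They also observe that the quadratic form is not a universal approximator, and their existence result for it is local. Later work treats model-free synthesis, with a converse theorem that assumes a continuous safe policy \cite{he2}. Constraints that are affine in the input are learned in \cite{lavanakul}. These results leave open whether any fixed degree is enough to certify a given safe set and, if so, which one.

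Continuity in the state is a known source of obstructions. Brockett-type conditions for safety in continuous time are derived in \cite{kvalheim,desa}, and the number of continuous rules in a motion planner is bounded through the dimension of the configuration space in \cite{farber}. On the positive side, Henrion, Korda, and Lasserre \cite{henrion} represent discontinuous functions as minimizers of polynomials. Our certificates use the same mechanism.

The degree question leads to zero sets of nonnegative polynomials. Any $N$ points form the zero set of a product of squared distances, which has degree $2N$; see \cite{kalai} for related neighborly embeddings. For generic points, Blekherman, Iliman, and Kubitzke \cite{bik} obtain sums of squares of much smaller degree. A matching lower bound is harder for two reasons. It has to cover polynomials that are nonnegative only on the input set, which need not be sums of squares and may have odd degree. It also has to hold for an open set of configurations, because a contractive system allows safe inputs to be perturbed. We are not aware of an earlier sharp bound of this kind.

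Our contributions are as follows.

\noindent\textbf{(i) A degree that always suffices:} We give an explicit number $d^*(n,m)$ with the following property. For every continuous system with a compact state constraint set and a full-dimensional input polytope, the safe set of every contractive-set CBF is the safe set of an SACBF of degree at most $d^*(n,m)$ in the input (Theorem~\ref{thm:upper}).

\noindent\textbf{(ii) A matching lower bound:} For all $n,m\geq1$ and $\eta>0$, we construct a piecewise affine system with a contractive unit box for which no SACBF of smaller degree has a safe set containing a ball of radius $\eta$. The degree $d^*(n,m)$ is also needed to certify the whole constraint set of a stable linear system with $n+m$ states and a polyhedral obstacle (Theorem~\ref{thm:lower}).

\noindent\textbf{(iii) A sharp threshold for nonnegative polynomials:} For $N\geq2$, a dense set of $N$-point configurations in a full-dimensional polytope are zero sets of nonnegative polynomials of degree at most $d$ if and only if $d\geq d^*(N-1,m)$ (Corollary~\ref{cor}).

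\section{Preliminaries and problem formulation}
\subsection{Preliminaries}
Let $n,m\geq1$. The system is
\begin{equation}\label{system}
x_{t+1}=f(x_t,u_t),\qquad x_t\in\R^n,\quad u_t\in U\subset\R^m,
\end{equation}
with state constraint set $X=\{x\mid h(x)\leq0\}$. Throughout, $f$ and $h$ are continuous, $X$ is compact, and $U$ is a polytope with non-empty interior. We write $\cP_d$ for the polynomials in $m$ variables of degree at most $d$, and
\[
D_d=\dim\cP_d=\binom{m+d}{m}.
\]

\subsection{Control barrier functions}
The next two notions are taken from \cite{he1}.

\begin{definition}[Contractive-set CBF]
Let $\lambda>0$. A continuous $B:\R^n\to\R$ is a $\lambda$-contractive-set CBF if its safe set $\cS_B=\{x\mid B(x)\leq0\}$ is a non-empty subset of $X$ and $\min_{u\in U}B(f(x,u))\leq-\lambda$ for all $x\in\cS_B$.
\end{definition}

\begin{definition}[SACBF]\label{def:sacbf}
Let $Q:\R^n\times U\to\R$ be continuous, and call $u\in U$ \emph{admitted} at $x$ if $Q(x,u)\leq0$. Then $Q$ is an SACBF with safe set $\cS_Q$ if $\emptyset\neq\cS_Q\subseteq X$ and, at each $x\in\cS_Q$, some input is admitted and every admitted input satisfies $f(x,u)\in\cS_Q$.
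\end{definition}

Given a nominal policy $\pi_0$, the safety filter applies an admitted input closest to $\pi_0(x)$. We say that $Q$ has \emph{degree at most $d$} if
\begin{equation}\label{param}
Q(x,u)=\sum_{\alpha_1+\dots+\alpha_m\leq d}q_\alpha(x)\,u^\alpha
\end{equation}
with continuous coefficients $q_\alpha$. The parameterization in \cite{he1} is the convex case of $d=2$.

\subsection{Problem formulation}
\emph{Problem P1: a universal degree.} Is there a degree, depending only on $n$ and $m$, in which the safe set of every contractive-set CBF is the safe set of an SACBF?

\emph{Problem P2: the least such degree.} If there is one, how small can it be?

\section{The critical degree and nonnegative polynomials}
Let $r$ be the least integer with $D_r\geq n+m+1$. Since $D_1=m+1$, we have $r\geq2$. Define
\begin{equation}\label{dstar}
d^*(n,m)=\begin{cases}
2r,& D_r>n+m+1,\\
\min\{2r+2,\ \max\{2r,\ m(r-1)\}\},& D_r=n+m+1.
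\end{cases}
\end{equation}
For $m\leq2$ this is always $2r$. For $m\geq3$ it equals $2\min\{k\mid D_k\geq n+m+2\}$, with five exceptions, which come from the solutions of $(m-2)(r-1)\leq3$:
\[
d^*(6,3)=4,\quad d^*(16,3)=6,\quad d^*(31,3)=9,\quad d^*(10,4)=4,\quad d^*(15,5)=5.
\]

Call a finite set $Z\subset U$ \emph{exposed in degree $d$} if some $P\in\cP_d$ vanishes on $Z$ and is positive on $U\setminus Z$. Such sets matter because a filter must switch between safe inputs as the state moves. In $n$ dimensions, up to $n+1$ inputs can be forced to tie as minimizers of $Q(x,\cdot)$, and no unsafe input may tie with them.

\begin{proposition}\label{prop:upper}
Let $U_1,\dots,U_J\subset U$ be non-empty open subsets of $\R^m$. There are distinct points $u_j\in U_j$ such that every non-empty set of at most $n+1$ of them is exposed in degree $d^*(n,m)$.
\end{proposition}

The proof, in Appendix~\ref{app:upper}, combines the lattice configuration of \cite{bik} with Hilbert's method of perturbing a sum of squares \cite{reznick}. The converse requires configurations that remain unexposed after any small displacement.

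\begin{definition}[Obstruction]\label{def:obs}
Points $z_0,\dots,z_k$ form an obstruction for degree $d$ in $U$ if, for some $\delta>0$, the cubes $K_i=\{u\mid\|u-z_i\|_\infty\leq\delta\}$ lie in $U$ and have the following property. Every $P\in\cP_d$ that is nonnegative on $U$ and has a zero in each $K_i$ also has a zero in $U\setminus\bigcup_iK_i$.
\end{definition}

This property survives translating or scaling the whole configuration, enlarging $U$, and repeating points. It is therefore enough to construct obstructions in a large box.

\begin{proposition}\label{prop:lower}
(i) For every integer $r\geq1$, there is an obstruction for degree $2r+1$ with $D_r-m+1$ points.

(ii) For every integer $r\geq2$ and every $d\in\{2r,2r+1\}$ with $d<m(r-1)$, there is an obstruction for degree $d$ with $D_r-m$ points.

(iii) There is an obstruction for degree $d^*(n,m)-1$ with at most $n+1$ points.
\end{proposition}

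The proof is in Appendix~\ref{app:lower}. Part (i) uses an arrangement of lines on which zeros spread from one line to the next. It was suggested by the Gaussian cubature rules of \cite{bsx}, whose nodes give obstructions with $D_r$ points. Part (ii) applies the Euler--Jacobi formula with a sign pattern adapted from Khovanskii's extremal polynomial vector fields \cite{khovanskii}.

\begin{corollary}\label{cor}
Let $N\geq2$. The $N$-tuples that are exposed in degree $d$ are dense in $U^N$ if and only if $d\geq d^*(N-1,m)$.
\end{corollary}
\emph{Proof:} Sufficiency is Proposition~\ref{prop:upper} with $J=N$. For necessity, take the obstruction of Proposition~\ref{prop:lower}(iii) and repeat points until there are $N$. No tuple in $K_0\times\dots\times K_{N-1}$ is exposed. \hfill$\square$

\section{Polynomial SACBFs}
\subsection{Sufficiency of the critical degree}
The first theorem answers Problem P1. It also shows that the certificate can be adapted to a nominal policy, so that it intervenes hardly more than the filter with the constraint $B(f(x,u))\leq-\lambda$. The size of that filter's intervention is
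\[
\rho(x)=\min\{\|u-\pi_0(x)\|_2\mid u\in U,\ B(f(x,u))\leq-\lambda\},\qquad x\in\cS_B.
\]

\begin{theorem}[Sufficiency]\label{thm:upper}
Let $B$ be a $\lambda$-contractive-set CBF for \eqref{system}, let $\pi_0:\cS_B\to\R^m$ be continuous, and let $0<\varepsilon<\lambda$. There are a function $Q$ of degree at most $d^*(n,m)$ and a number $\Delta>0$ such that the following holds for every continuous $Q_\theta$ with $|Q_\theta-Q|\leq\Delta$ on $\cS_B\times U$.

(i) $Q_\theta$ is an SACBF with safe set $\cS_B$.

(ii) Every input that $Q_\theta$ admits at $x\in\cS_B$ satisfies
\begin{equation}\label{quality}
B(f(x,u))<-\lambda+\varepsilon,\qquad \|u-\pi_0(x)\|_2<\rho(x)+\varepsilon.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:thm1}. Since $\Delta>0$, the coefficients in \eqref{param} can be replaced by ReLU or hyperbolic tangent networks, by universal approximation on the compact set $\cS_B$ \cite{leshno}.

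\subsection{Necessity of the critical degree}
The second theorem, proved in Appendix~\ref{app:thm2}, answers Problem P2.

\begin{theorem}[Necessity]\label{thm:lower}
Let $n,m\geq1$ and $U=[-1,1]^m$.

(i) Let $X=[-1,1]^n$ and $\eta>0$. There is a continuous piecewise affine $f$ with $f(0,0)=0$ such that $B(x)=\|x\|_\infty-1$ is a $1$-contractive-set CBF, but no SACBF of degree less than $d^*(n,m)$ has a safe set containing a ball of radius $\eta$.

(ii) Consider the linear system $y_{t+1}=y_t/2$, $v_{t+1}=u_t$, with state $(y,v)\in\R^n\times\R^m$. There is a continuous piecewise affine $h$, with $X$ compact and $h(0)<0$, that is itself a $1$-contractive-set CBF, but such that no SACBF of degree less than $d^*(n,m)$ has safe set $X$.
\end{theorem}

Hence $d^*(n,m)$ is exactly the least universal degree. It is always at least 4, so neither quadratics nor cubics are universal in any dimension, whether or not they are convex. Part (ii) shows that the local existence result for control-affine systems in \cite{he1} does not extend to whole contractive safe sets, even for linear dynamics.

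\subsection{Discussion}
Theorem~\ref{thm:upper} cannot be obtained by approximating $B\circ f$, as is done in \cite[Theorem 2(iii)]{he1}. Take $n=m=1$, $X=U=[-1,1]$, $f(x,u)=2\sin(\omega u)$ with $\omega>0$, and $B(x)=|x|-1$, so that $\lambda=1$. A polynomial within $\lambda/2$ of $B\circ f$ changes sign at least $\lfloor2\omega/\pi\rfloor$ times. Its degree is unbounded in $\omega$, whereas $d^*(1,1)=4$.

The number of coefficients in \eqref{param} stays polynomial in the dimensions. With $k=\lceil d^*/2\rceil$, formula \eqref{dstar} gives $D_{k-1}\leq n+m+1$, and therefore
\[
D_{d^*}\leq D_k^2\leq(m+1)^2(n+m+1)^2.
\]

The results have limits. The filter of Theorem~\ref{thm:upper} is in general non-convex and may admit only a small part of the safe inputs. We do not bound $\Delta$ or the size of the coefficient networks. Theorem~\ref{thm:lower} is a worst-case statement and does not bound the volume of the safe set. It also relies on the continuity required by Definition~\ref{def:sacbf}: without it, $\|u-\pi(x)\|_2^2$ would do for any safe policy $\pi$.

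\section{Case study}
Table~\ref{table} evaluates \eqref{dstar}. For two states and one input, the dimensions of the pendulum in \cite{he1}, the universal degree is 6. Additional inputs lower the degree quickly. Quartics are universal whenever $n<m(m+1)/2$.

\begin{table}[h]
\centering
\caption{Largest number of states for which degree $d$ is universal.}\label{table}
\begin{tabular}{c|cccccc}
\hline
 & $m=1$ & $m=2$ & $m=3$ & $m=4$ & $m=5$ & $m=6$\\ \hline
$d=4$ & 1 & 3 & 6 & 10 & 14 & 20\\
$d=6$ & 2 & 7 & 16 & 29 & 49 & 76\\
$d=8$ & 3 & 12 & 30 & 64 & 119 & 202\\
$d=10$ & 4 & 18 & 51 & 120 & 245 & 454\\ \hline
\end{tabular}
\end{table}

The odd value $d^*(15,5)=5$ can be seen on the cube $\{0,1\}^5$. A quartic has the same sum over the 16 even vertices as over the 16 odd ones. A nonnegative quartic that vanishes at the even vertices therefore vanishes at the odd ones too, and Appendix~\ref{app:lower} shows that extra zeros persist when the points are displaced. Fifteen states are enough to force a tie among 16 safe inputs near the even vertices. A quartic filter then also admits unsafe inputs near the odd vertices. Quintics can take arbitrary values at all 32 points, so they escape this obstruction.

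\section{Conclusions and future work}
We have determined the least input degree in which SACBFs certify every contractive safe set of every continuous system with $n$ states and $m$ inputs, under compact state constraints and full-dimensional polytopic input constraints. Two questions remain. One is how the tolerance $\Delta$ improves when the degree is raised above $d^*(n,m)$. The other is the exact degree for linear systems with $n>m$ states and non-convex constraints, which our theorems place between $d^*(n-m,m)$ and $d^*(n,m)$.

\appendix
\subsection{Perturbations of a grid}\label{app:grid}
We write $s(u)$ for the sum of the coordinates of a vector $u$. Fix an arbitrary integer $r\geq2$, and set
\[
G=\{0,\dots,r-1\}^m,\qquad T=m(r-1),\qquad p_i(u)=\prod_{k=0}^{r-1}(u_i-k),\quad i=1,\dots,m.
\]
When points are complex, we allow complex coefficients. For a finite $Z\subset\C^m$, let $I(Z)$ be the space of polynomials in $\cP_r$ that vanish on $Z$, and let $V(Z)\subset\C^m$ be their common zero set.

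Every function on $G$ is interpolated by exactly one polynomial of degree at most $r-1$ in each variable. Hence evaluation $\cP_T\to\C^G$ is onto, and $I(G)=\operatorname{span}\{p_1,\dots,p_m\}$. Call $Z_0\subseteq G$ a \emph{basis} if it has $D_r-m$ points and $I(Z_0)=I(G)$.

\begin{lemma}\label{lem:grid}
Let $Z_0$ be a basis. The following statements hold for every tuple $Z$ of $D_r-m$ complex points that is sufficiently close to $Z_0$.

(i) Evaluation $\cP_r\to\C^Z$ is onto. For each real $p\in\cP_r$ there is $p^Z\in\cP_r$ that takes on $Z$ the values of $p$ on $Z_0$, with $p^Z\to p$ as $Z\to Z_0$.

(ii) The polynomials $p_1^Z,\dots,p_m^Z$ span $I(Z)$. The set $V(Z)$ consists of $r^m$ points, which tend to the points of $G$ as $Z\to Z_0$. The Jacobian determinant $J_Z$ of $(p_1^Z,\dots,p_m^Z)$ is nonzero on $V(Z)$.

(iii) If $Z$ is real, then $p^Z$ and $V(Z)$ are real, and $J_Z$ has sign $(-1)^{T-s(a)}$ at the point near $a\in G$.
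\end{lemma}

\emph{Proof:} Evaluation on $Z_0$ has a kernel of dimension $m$, so it has full rank $D_r-m$. A fixed square submatrix of the evaluation matrix therefore stays invertible near $Z_0$. Correcting the corresponding coefficients of $p$ gives (i). It also gives $\dim I(Z)=m$, so the $p_i^Z$ span $I(Z)$.

The degree-$r$ part of $p_i^Z$ is close to $u_i^r$. Hence all common zeros lie in a fixed compact set, and so they approach $G$. At $a\in G$, the Jacobian matrix of $(p_1,\dots,p_m)$ is diagonal, and its $i$th entry has sign $(-1)^{r-1-a_i}$. The implicit function theorem gives exactly one zero near $a$. For real $Z$ this zero is real, by uniqueness. This proves (ii) and (iii). \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
In Steps 1--3, $r\geq2$ is arbitrary.

\emph{Step 1: generic tuples.} Call a tuple $Z=(z_1,\dots,z_{D_r-m})$ of distinct points in $\C^m$ \emph{good} if:
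\begin{itemize}
\item[(a)] evaluation $\cP_r\to\C^Z$ is onto;
\item[(b)] $V(Z)$ has $r^m$ points, the gradients of the members of $I(Z)$ span $\C^m$ at each of them, and evaluation $\cP_T\to\C^{V(Z)}$ is onto;
\item[(c)] $V(Z\setminus\{z_1\})=Z\setminus\{z_1\}$.
\end{itemize}

Let $Z_0=\{a\in G\mid s(a)\leq r\}$, with the origin listed first. It has $D_r-m$ points. The polynomials $\prod_i\binom{u_i}{a_i}$, $a\in Z_0$, belong to $\cP_r$, and their evaluation matrix on $Z_0$ is triangular with unit diagonal. Thus $\dim I(Z_0)=m$, and $Z_0$ is a basis.

Every $Z$ near $Z_0$ satisfies (a) and (b), by Lemma~\ref{lem:grid} and because surjectivity is an open condition. The polynomial $p_0(u)=\prod_{k=1}^r(s(u)-k)$ vanishes on $Z_0\setminus\{0\}$ and at no other point of $G$. Hence $p_0^Z$ vanishes on $Z\setminus\{z_1\}$ and at no other point of $V(Z)$. This gives (c).

Conditions (a)--(c) are first-order statements over $\C$, so by quantifier elimination the good tuples form a constructible set. A constructible set with non-empty Euclidean interior contains the complement of a hypersurface. There is therefore a nonzero polynomial $\Phi$ such that $\Phi(Z)\neq0$ implies that $Z$ is good.

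Add further open sets if necessary, so that $J\geq D_r-m$. A nonzero complex polynomial cannot vanish on a non-empty open set of real points. We can thus choose distinct $u_j\in U_j$ such that every ordered tuple of $D_r-m$ of them is good.

\emph{Step 2: at most $D_r-m-1$ points.} Let $Y$ be such a set of chosen points. It lies in $Z\setminus\{z_1\}$ for some good tuple $Z$. By (c), $V(Y)\subseteq Z$, and by (a), no point of $Z\setminus Y$ belongs to $V(Y)$. Hence $V(Y)=Y$. The sum of the squares of a real basis of $I(Y)$ exposes $Y$ in degree $2r$.

\emph{Step 3: exactly $D_r-m$ points.} Let $Z$ be such a set of chosen points, and let $g_1,\dots,g_m$ be a real basis of $I(Z)$. By (b), some $R_0\in\cP_T$ equals $0$ on $Z$ and $1$ on $V(Z)\setminus Z$. Both sets are invariant under conjugation, so $R_0$ can be taken real. By (a) and (b), there are real $b_i\in\cP_r$ with
\[
\nabla R_0(z)=\sum_ib_i(z)\nabla g_i(z)\qquad\text{for all }z\in Z.
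\]
Then $R=R_0-\sum_ib_ig_i$ agrees with $R_0$ on $V(Z)$ and has zero gradient on $Z$.

Consider $P=\sum_ig_i^2+tR$ with $t>0$. Near $z\in Z$ we have $\sum_ig_i^2\geq c\|u-z\|_2^2$ and $|R|\leq C\|u-z\|_2^2$, for positive constants $c$ and $C$. Near the other points of $V(Z)\cap U$ we have $R>0$. On the remaining compact part of $U$, $\sum_ig_i^2$ is bounded away from zero. For small $t$, therefore, $P$ exposes $Z$ in degree $\max\{2r,T\}$.

\emph{Step 4: choice of $r$.} Now let $r$ be as in \eqref{dstar}. If $D_r>n+m+1$, Step 2 gives degree $2r$. If $D_r=n+m+1$, Steps 2 and 3 give degree $\max\{2r,m(r-1)\}$, while Steps 1 and 2 with $r+1$ in place of $r$ give degree $2r+2$. We use the better of the two choices. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
\textbf{Part (i).} \emph{Step 1: the configuration.} Write $u=(v,t)\in\R^{m-1}\times\R$. For $1\leq i\leq m-1$ and $0\leq k\leq r-1$, define
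\[
\ell_{i,k}(t)=k(t-2ri)-k^2,\qquad g_i(v,t)=\prod_{k=0}^{r-1}\big(v_i-\ell_{i,k}(t)\big).
\]
Then
\begin{equation}\label{cross}
\ell_{i,k}(t)-\ell_{i,k'}(t)=(k-k')(t-2ri-k-k').
\end{equation}
The common zero set of the $g_i$ is the union of the lines
\[
L_a(t)=\big(\ell_{1,a_1}(t),\dots,\ell_{m-1,a_{m-1}}(t),\,t\big),\qquad a\in A=\{0,\dots,r-1\}^{m-1}.
\]
For $m=1$ there is one line and there are no $g_i$. By \eqref{cross}, two functions $\ell_{i,k}$ and $\ell_{i,k'}$ with $k\neq k'$ agree only at a positive integer $t<2rm$. Let $H=[-r-1,2rm]$, and let $U$ be a box whose interior contains all segments $L_a(H)$. Set
\[
Z=\{L_a(-b)\mid a\in A,\ b\in\mathbb{Z}_{\geq0},\ s(a)+b\leq r\}.
\]
These points are distinct. The pairs $(a,b)$ are all exponent vectors of degree at most $r$, except for the $m-1$ vectors with some $a_i=r$. Hence $Z$ has $D_r-m+1$ points.

Let $\cR_d$ be the span of the monomials $v^at^b$ with $a\in A$ and degree at most $d$. In particular, $\dim\cR_r=|Z|$.

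\emph{Step 2: propagation of zeros.} We claim that a polynomial $R$ that vanishes on $Z$ is zero in each of the following cases:
\begin{itemize}
\item[(A)] $R\in\cR_r$;
\item[(B)] $R\in\cR_{2r+1}$, and $R\geq0$ on every segment $L_a(H)$.
\end{itemize}
We first show that $R\circ L_a=0$, by induction on $s(a)$. For each $i$ and each $k<a_i$, replacing $a_i$ by $k$ gives an earlier line, which meets $L_a$ at $t=2ri+a_i+k$. Since $0<a_i+k<2r$, these $s(a)$ values of $t$ are distinct and positive. The set $Z$ supplies another $\max\{0,r+1-s(a)\}$ zeros with $t\leq0$. Thus $R\circ L_a$ has at least $r+1$ distinct zeros in the interior of $H$.

In case (A), its degree is at most $r$. In case (B), its degree is at most $2r+1$ and each of these zeros is at least double. In both cases $R\circ L_a=0$, which completes the induction.

For fixed $t<0$, the $v$-components of the points $L_a(t)$ form a product grid with $r$ values in each coordinate. As $R$ has degree at most $r-1$ in each $v_i$, we get $R(\cdot,t)=0$ for all $t<0$. This proves the claim.

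\emph{Step 3: stability.} Suppose that $Z$ is not an obstruction for degree $2r+1$. Then, for all large integers $\nu$, there is a $P_\nu\in\cP_{2r+1}$ that is nonnegative on $U$, vanishes on a tuple $Z_\nu$ within $1/\nu$ of $Z$, and has no zero in $U$ farther than $1/\nu$ from $Z$.

By (A), evaluation $\cR_r\to\R^Z$ is bijective. For large $\nu$ there are therefore polynomials $g_{i,\nu}\in g_i+\cR_r$ that vanish on $Z_\nu$ and satisfy $g_{i,\nu}\to g_i$. Let $V_\nu$ be their common zero set in $U$. For non-integer $t\in H$, the matrix $(\partial g_i/\partial v_j)$ is invertible at $L_a(t)$. By the implicit function theorem,
\begin{equation}\label{persist}
L_a(t)\text{ is a limit of points of }V_\nu\qquad\text{for all }a\in A,\ t\in H\setminus\mathbb{Z}.
\end{equation}

Each $g_i$ has total degree $r$, involves only $v_i$ and $t$, and is monic of degree $r$ in $v_i$. Polynomial division shows that the linear map
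\[
\cR_{2r+1}\times(\cP_{r+1})^{m-1}\to\cP_{2r+1},\qquad(R,b_1,\dots,b_{m-1})\mapsto R+\sum_ib_ig_i,
\]
is onto. It remains onto with $g_{i,\nu}$ in place of $g_i$, for large $\nu$. Hence there is an $R_\nu\in\cR_{2r+1}$ that agrees with $P_\nu$ on $V_\nu$.

By \eqref{persist}, $V_\nu$ contains points that tend to $L_0(1/2)\notin Z$. For large $\nu$, $P_\nu$ does not vanish at these points, so $R_\nu\neq0$. Fix a norm on $\cR_{2r+1}$ and pass to a subsequence along which $R_\nu/\|R_\nu\|$ converges to some $R\neq0$. Since $Z_\nu\subseteq V_\nu$, the limit $R$ vanishes on $Z$. By \eqref{persist} and continuity, it is nonnegative on every segment $L_a(H)$. This contradicts (B).

\medskip
\textbf{Part (ii).} We use the notation of Appendix~\ref{app:grid} and the Euler--Jacobi formula \cite[Ch.~5]{gh}, \cite{khovanskii}. It states that if $m$ polynomials of degree $r$ have a common zero set $V\subset\C^m$ of exactly $r^m$ points, on which their Jacobian determinant $J$ is nonzero, then
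\begin{equation}\label{ej}
\sum_{a\in V}\frac{F(a)}{J(a)}=0\qquad\text{for all }F\in\cP_{T-1}.
\end{equation}

\emph{Step 1: a sign pattern.} The hypothesis $2r\leq d<T$ gives $E:=T-2r-1\geq0$, with $E\geq1$ if $d=2r+1$. Put
\[
\gamma(a)=\prod_{j=1}^{E}\big(s(a)-r-j-\tfrac12\big),
\]
and let $J_0$ be the Jacobian determinant of $(p_1,\dots,p_m)$. On $G$, the ratio $\gamma/J_0$ is nonzero, and its sign depends only on the layer $k=s(a)$.

From layer $k$ to layer $k+1$, $J_0$ always changes sign, whereas $\gamma$ does so exactly when $r+1\leq k\leq T-r-1$. Thus $\gamma/J_0$ has one sign on the layers $r+1,\dots,T-r$, and alternates outside this range. It has the opposite sign exactly on
\[
Z_0=\big\{a\in G\ \big|\ s(a)\in\{r,r-2,\dots\}\cup\{T-r+1,T-r+3,\dots\}\big\}.
\]

The reflection $a_i\mapsto r-1-a_i$ maps the second family of layers onto the layers $r-1,r-3,\dots$. Hence $Z_0$ has as many points as $\{a\in G\mid s(a)\leq r\}$, namely $D_r-m$. If a real $p\in\cP_r$ vanishes on $Z_0$, apply \eqref{ej} on $G$ to $F=\gamma p^2$, whose degree is at most $E+2r=T-1$. The remaining terms all have the same weak sign, so $p$ vanishes on $G$. Therefore $Z_0$ is a basis.

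\emph{Step 2: a projective change of coordinates.} Let $c=r+\frac32$, $\ell(a)=s(a)-c$, and $\tau(a)=a/\ell(a)$. The map $\tau$ is a diffeomorphism from $\{\ell\neq0\}\supset G$ onto $\{u\mid s(u)\neq1\}$, with inverse $u\mapsto cu/(s(u)-1)$. For every $P\in\cP_d$,
\begin{equation}\label{F}
F=\gamma\,\ell^{2r}\,(P\circ\tau)\quad\text{is a polynomial in }\cP_{T-1}.
\end{equation}
Indeed, $\ell^d(P\circ\tau)\in\cP_d$. This settles the case $d=2r$. If $d=2r+1$, then $\ell$ is the first factor of $\gamma$, and $F=(\gamma/\ell)\,\ell^{2r+1}(P\circ\tau)$ has degree at most $(E-1)+(2r+1)=T-1$.

\emph{Step 3: $\tau(Z_0)$ is an obstruction.} Let $U$ be a box containing $\tau(G)$ in its interior, and let $\delta>0$ be small. Suppose that $P\in\cP_d$ is nonnegative on $U$ and has a zero within $\delta$ of each point of $\tau(Z_0)$. Write these zeros as $\tau(Z)$, where $Z$ is a real tuple close to $Z_0$.

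By Lemma~\ref{lem:grid}, $V(Z)$ is real, contains $Z$, and is close to $G$. Consequently, if $\delta$ is small enough, independently of $P$, then $\tau(V(Z))\subset U$ and $\gamma/J_Z$ has a constant nonzero sign on $V(Z)\setminus Z$. Equations \eqref{ej} and \eqref{F} give
\[
\sum_{a\in V(Z)\setminus Z}\frac{\gamma(a)\,\ell(a)^{2r}}{J_Z(a)}\,P(\tau(a))=0.
\]
Since $P\geq0$ on $U$, it vanishes on $\tau(V(Z)\setminus Z)$. This set is close to $\tau(G\setminus Z_0)$, which is non-empty because layer $r+1$ does not belong to $Z_0$. For small $\delta$, these zeros lie outside all the cubes.

\medskip
\textbf{Part (iii).} Let $r$ be as in \eqref{dstar}. If $d^*=2r$, apply (i) with $r-1$. By minimality of $r$, we have $D_{r-1}\leq n+m$, so the obstruction has at most $n+1$ points. Otherwise $D_r-m=n+1$ and $2r<d^*\leq\min\{2r+2,m(r-1)\}$. In that case (ii) applies with $d=d^*-1$. \hfill$\square$

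\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:thm1}
The set $\cS_B$ is compact, and so is $\{(x,u)\in\cS_B\times U\mid B(f(x,u))\leq-\lambda\}$. Hence $\rho$ is lower semicontinuous. The set $W$ of pairs in $\cS_B\times U$ that satisfy \eqref{quality} is therefore relatively open, and its fiber over each $x\in\cS_B$ is non-empty. Since $U$ is the closure of its interior, each $x\in\cS_B$ has a relative neighborhood $O$ such that $O\times U'\subset W$ for some non-empty open set $U'\subset\R^m$.

Triangulate $\R^n$ so finely that the intersection of each vertex star with $\cS_B$ lies in one of these neighborhoods. Let $\varphi_1,\dots,\varphi_J$ be the piecewise affine hat functions that do not vanish identically on $\cS_B$. They sum to one on $\cS_B$, and at most $n+1$ of them are positive at any point. For each $j$ there is a non-empty open set $U_j\subset U$ such that
\begin{equation}\label{star}
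x\in\cS_B,\quad\varphi_j(x)>0,\quad u\in U_j\quad\Longrightarrow\quad(x,u)\in W.
\end{equation}

Choose $u_j\in U_j$ by Proposition~\ref{prop:upper}. For each $\sigma\subseteq\{1,\dots,J\}$ with $1\leq|\sigma|\leq n+1$, let $P_\sigma\in\cP_{d^*}$ expose $\{u_j\mid j\in\sigma\}$. Define
\[
w_\sigma(x)=\max\Big\{0,\ \min_{j\in\sigma}\varphi_j(x)-\max_{j\notin\sigma}\varphi_j(x)\Big\},\qquad P(x,u)=\sum_\sigma w_\sigma(x)P_\sigma(u),
\]
where an empty maximum is zero. The function $P$ is continuous and nonnegative on $\R^n\times U$.

Fix $x\in\cS_B$, and let $\sigma(x)$ be the set of indices that maximize $\varphi_j(x)$. It has at most $n+1$ elements, and $w_{\sigma(x)}(x)>0$. Every $\sigma$ with $w_\sigma(x)>0$ contains $\sigma(x)$. The zeros of $P(x,\cdot)$ in $U$ are thus exactly the points $u_j$ with $j\in\sigma(x)$.

By \eqref{star}, $P$ is positive on the compact set $(\cS_B\times U)\setminus W$. Choose $\Delta>0$ such that $P>2\Delta$ there, and set $Q=P-\Delta$. Suppose that $|Q_\theta-Q|\leq\Delta$ and $x\in\cS_B$. For $j\in\sigma(x)$ we have $Q_\theta(x,u_j)\leq0$, so some input is admitted. If $Q_\theta(x,u)\leq0$, then $P(x,u)\leq2\Delta$, so $(x,u)\in W$. This is (ii). Since $\varepsilon<\lambda$, it also gives $f(x,u)\in\cS_B$, which proves (i). \hfill$\square$

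\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:thm2}
We use the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma \cite{kkm}. Let $C_0,\dots,C_n$ be closed subsets of a simplex whose vertices are numbered $0,\dots,n$. If, for each index set $I$, the face spanned by $I$ lies in $\bigcup_{i\in I}C_i$, then the sets $C_i$ have a common point.

\emph{Step 1: the safe inputs.} By Proposition~\ref{prop:lower}(iii), after repeating points, translating, and scaling, there is an obstruction $z_0=0,z_1,\dots,z_n$ for degree $d^*-1$ in $U=[-1,1]^m$. Let $\delta$ and $K_i$ be as in Definition~\ref{def:obs}.

Subdivide $[-1,1]^n$ by a cubical grid that has the origin as a vertex, and take the barycentric subdivision. Label each vertex by the dimension of the grid face of which it is the barycenter. Every $n$-simplex then has one vertex with each label $0,\dots,n$. Let $\varphi_i$ be the sum of the hat functions with label $i$, extended to $\R^n$ by clipping the argument to $[-1,1]^n$. On each $n$-simplex, the $\varphi_i$ are the barycentric coordinates. Define
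\[
g(y,u)=2\min_{0\leq i\leq n}\max\Big\{\frac{\|u-z_i\|_\infty}{\delta},\ 1-(n+1)\varphi_i(y)\Big\}.
\]
This function is continuous, piecewise affine, and nonnegative, with $g(0,0)=0$. For every $y$, some $i$ has $\varphi_i(y)\geq1/(n+1)$, and then $g(y,z_i)=0$. Moreover,
\begin{equation}\label{safe}
g(y,u)\leq1\quad\Longrightarrow\quad u\in K_i\text{ for some }i\text{ with }\varphi_i(y)>0.
\end{equation}

\emph{Step 2: failure on every simplex.} Let $\Sigma$ be an $n$-simplex of the subdivision. We claim that no $Q$ of degree at most $d^*-1$ can, at every $y\in\Sigma$, admit some input and admit only inputs with $g(y,u)\leq1$.

Suppose that such a $Q$ exists. Every minimizer of $Q(y,\cdot)$ over $U$ is then admitted. The sets
\[
C_i=\Big\{y\in\Sigma\ \Big|\ \min_{u\in K_i}Q(y,u)=\min_{u\in U}Q(y,u)\Big\}
\]
are closed. By \eqref{safe}, each $y\in\Sigma$ belongs to some $C_i$ with $\varphi_i(y)>0$, which is the hypothesis of the KKM lemma. Let $y^*$ be a common point of the $C_i$.

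The polynomial $Q(y^*,\cdot)-\min_UQ(y^*,\cdot)$ is nonnegative on $U$ and has a zero in each $K_i$. It therefore has a zero in $U$ outside all the $K_i$. That zero is a minimizer, so it is admitted, contrary to \eqref{safe}.

\emph{Step 3: statement (i).} Choose the grid so that all simplices have diameter less than $\eta$, and set
\[
f(x,u)=(g(x,u),0,\dots,0).
\]
Every state can be sent to the origin in one step, so $B$ is a $1$-contractive-set CBF. Also, $f(x,u)\in X$ if and only if $g(x,u)\leq1$. A safe set that contains a ball of radius $\eta$ contains an $n$-simplex of the subdivision. By Step 2, this is impossible for an SACBF of degree less than $d^*$.

\emph{Step 4: statement (ii).} Choose the grid so that some $n$-simplex $\Sigma$ lies in $\{y\mid\frac34\leq\|y\|_\infty\leq1\}$, and set
\[
h(y,v)=\max\Big\{\|y\|_\infty-2,\ \|v\|_\infty-2,\ \min\big\{g(y,v)-1,\ \tfrac32-\|y\|_\infty\big\}\Big\}.
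\]
Then $X$ is compact and $h(0,0)=-1$. At $(y,v)\in X$, an input with $g(y/2,u)=0$ gives $h(y/2,u)\leq-1$. Hence $h$ is a $1$-contractive-set CBF.

For $y\in\Sigma$, the state $(2y,0)$ belongs to $X$, and its successor $(y,u)$ belongs to $X$ only if $g(y,u)\leq1$. If $Q$ were an SACBF of degree less than $d^*(n,m)$ with safe set $X$, the function $(y,u)\mapsto Q((2y,0),u)$ would contradict Step 2. \hfill$\square$

\end{document}
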